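# Noisy Label Learning When Every Item Is an Outlier: Identifiability via Crowd Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced labels can identify a classifier under instance-dependent noise if most items are free of such noise: these nominal items span a subspace, and the outliers fall outside it. We ask whether any nominal item is needed. In our main model, each item pulls the annotators along $r$ directions of its own, and an adversary chooses the directions and each annotator's response. Neither the confusion matrices nor the outliers are then identifiable. We prove that the classifier still is, given enough non-degenerate class posteriors, exactly when the annotators' responses to every change of the posterior span more than $4r$ dimensions. For $K>8r$ classes, the smallest such crowd has $4r+1$ members if the Radon–Hurwitz number of $K-1$ exceeds $4r$, and $4r+2$ members otherwise. Against one direction, nine classes thus need five annotators and ten classes need six. For an arbitrary family of perturbations, it suffices that the crowd's subspace be separated from sums of six perturbations, and five are not enough. Both guarantees are stable and yield error bounds from one label per item.

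## 1 Introduction

Confusion matrices are the standard model of annotator error [1]. When they do not depend on the item, learning the ground-truth classifier is a nonnegative matrix factorization (NMF) problem with well-understood identifiability [2, 3]. Nguyen, Ibrahim and Fu [4] allowed a minority of the items to have instance-dependent confusions. They showed that one annotator cannot expose these outliers but a crowd can, because its stacked confusion matrices confine the nominal items to a low-dimensional subspace.

Their argument detects the outliers, removes them, and factors what remains. It needs at least half of the items to be nominal for all annotators at once. Yet the causes of instance dependence, such as blur or a distracting background, affect nearly every item to some degree. These causes belong to the item, so they act on different annotators in related ways. This suggests a question: *if every item is an outlier, but the outlier vectors are structured, which crowds still determine the classifier?*

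**Contributions.** We answer this question for worst-case perturbations.

*(i) Exact Identifiability without Nominal Items.* For rank-$r$ perturbations, we give a necessary and sufficient condition on the confusion matrices. We determine the least crowd size for all $K>8r$. Almost half of the items may in addition be unstructured outliers as in [4].

*(ii) Arbitrary Perturbation Families.* We show that separation from sums of six perturbations always suffices, whatever the number of classes. The number six is optimal.

*(iii) Stable Learning.* Under either condition, a one-stage loss learns the classifier from one label per item. Under the second, linear programming recovers the posteriors up to a linear map, without estimating any confusion matrix.

To our knowledge, earlier guarantees against worst-case instance-dependent confusions need either a nominal majority or several conditionally independent labels on the same item. Ours need neither.

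**Notation.** We write $d=K-1\ge1$, $\Delta$ for the probability simplex in $\mathbb R^K$, and $H=\{h\in\mathbb R^K:\mathbf 1^\top h=0\}$. Volumes and densities on $\Delta$ refer to the first $d$ coordinates. The set $\mathcal W$ consists of the stacks $W=[A_1^\top,\dots,A_M^\top]^\top$ of column-stochastic $K\times K$ matrices. For a vector with $M$ blocks, $\|g\|^2=\frac1M\sum_m\|g^{(m)}\|_2^2$. Thus $\|Wh\|\le\|h\|_1$ for $W\in\mathcal W$.

## 2 Problem Statement

**The Model.** As in [4], annotator $m$ labels item $n$ according to the distribution $A_m^\natural f_n^\natural+e_n^{\natural(m)}$. Here $f_n^\natural=f^\natural(x_n)\in\Delta$ is the true class posterior, and $e_n^{\natural(m)}\in H$ is the instance-dependent perturbation. Stacking gives
$$G=W^\natural F^\natural+E^\natural .\tag{1}$$
We use only these marginal distributions. Nothing is assumed about the dependence between annotators.

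**Structured Outliers.** A *perturbation family* is a nonempty set $\mathcal P\subseteq H^M$ that is closed under multiplication by real scalars. Let $\mathcal P_k$ be the set of sums of $k$ elements of $\mathcal P$. Our main example is
$$\mathcal R_r=\{e\in H^M:\ \operatorname{rank}[e^{(1)},\dots,e^{(M)}]\le r\}.$$
It covers all confusion matrices of the form $A_m^\natural+U(x)V_m(x)^\top$, where $U(x)$ and $V_m(x)$ are $K\times r$. For $r=1$, an image may push probability from "cat" towards "dog" and "fox", by a different amount for each annotator. The next image may push in an unrelated direction.

Let all blocks of $G$ lie in $\Delta$. An *explanation* of $G$ is a decomposition $G=WF+E$ in which $W\in\mathcal W$, the columns of $F$ lie in $\Delta$, and $e_n\in\mathcal P$ for all $n$ outside a set $\mathcal I$ of size at most $C$. The model of [4] is the case $\mathcal P=\{0\}$. Unless stated otherwise, $C=0$.

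**Definition 2.1.** The crowd $W^\natural$ *tolerates* $\mathcal P$ if the following holds for all large $N$ and almost every $F^\natural\in\Delta^N$. Whenever $(W^\natural,F^\natural,E^\natural)$ and $(\widehat W,\widehat F,\widehat E)$ explain the same $G$, we have $F^\natural=Q\widehat F$ for some matrix $Q$.

The ambiguity $Q$ is present even without perturbations. The usual NMF conditions will reduce it to a permutation.

**What Cannot Be Identified.** The detect-and-remove strategy is not available in this setting.

**Fact 2.2.** *Let $W^\natural$ have positive entries, and fix any $F^\natural$.*

*(a) If $\mathcal P\ne\{0\}$, some $G$ has an explanation $(W^\natural,F^\natural,E^\natural)$ in which every item is perturbed, and another, with different confusion matrices, in which none is.*

*(b) Suppose that $W^\natural h\in\mathcal P_4$ for some nonzero $h\in H$. Let $T$ be any set of items whose posteriors have positive entries. For small $\tau>0$, some $G$ has an explanation $(W^\natural,F^\natural,E^\natural)$ and another with $\widehat f_n=f_n^\natural-\tau h$ on $T$ and $\widehat f_n=f_n^\natural$ elsewhere. In particular, $W^\natural$ does not tolerate $\mathcal P$.*

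The proof is in Appendix A. The construction in (b) leaves all anchor points in place, so anchors do not remove the ambiguity.

## 3 Proposed Approach

**Intuition: Comparing Two Explanations.** Two explanations of one item satisfy $W^\natural f_n^\natural-\widehat W\widehat f_n\in\mathcal P_2$. Suppose that $W^\natural H$ meets $\mathcal P_4$ only trivially. Comparing two items then shows that $\widehat f_n$ determines $f_n^\natural$. The difficulty is to prove that this dependence is linear.

A direct argument would use a linear relation among $K+1$ items, and hence sums of $2(K+1)$ perturbations. For $\mathcal R_r$, such sums fill all of $H^M$. We use instead the fact that the posteriors range over a set of full dimension.

**Identification Conditions & Analysis.** For a set $\mathcal S\subseteq\mathbb C^{MK}$, define the margin
$$\kappa(\mathcal S)=\inf\{\|W^\natural h-z\|:\ h\in H,\ \|h\|_1=1,\ z\in\mathcal S\}.$$
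Only real vectors $h$ appear here. Let $\mathcal D$ be the Zariski closure of $\mathcal P_2$ in $\mathbb C^{MK}$. It is closed under conjugation and under multiplication by complex scalars, and each block of each of its elements sums to zero.

**Assumption 3.1 (Diversity).** We use one of two conditions:

- **(D4)** $\kappa(\mathcal D+\mathcal D)>0$.
- **(D6)** $\kappa(\mathcal P_6)>0$.

The key step is a dichotomy that places no diversity condition on the competing confusion matrices.

**Lemma 3.2.** *Assume (D4). For $W\in\mathcal W$, let*
$$\Gamma(W)=\{(a,b)\in\mathbb C^K\times\mathbb C^K:\ W^\natural a-Wb\in\mathcal D\}.$$
*Then either (i) $\dim\Gamma(W)<K$, or (ii) there is a real matrix $Q$ with $\mathbf 1^\top Q=\mathbf 1^\top$ such that the real points of $\Gamma(W)$ are exactly the pairs $(Qb,b)$, $b\in\mathbb R^K$.*

The proof is in Appendix B. Below, SSC denotes the sufficiently scattered condition of NMF [5]. It holds, for example, when every class has an anchor point.

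**Theorem 3.3 (Identifiability).** *Assume (D4). Suppose that more than $2C+MK(K-1)$ columns of $F^\natural$ are drawn from a joint density. The other columns are arbitrary. With probability one, any two explanations $(W^\natural,F^\natural,E^\natural)$ and $(\widehat W,\widehat F,\widehat E)$ of the same matrix satisfy*
$$f_n^\natural=Q\widehat f_n\qquad\text{for all } n\in J=[N]\setminus(\mathcal I\cup\widehat{\mathcal I})$$
*with an invertible $Q$.*

*If $F^\natural(:,J)$ satisfies the SSC, then $Q$ is a permutation matrix in each of two cases: when $\widehat F(:,J)$ also satisfies the SSC, and when $C=0$ and $\widehat F$ maximizes $\det(FF^\top)$ among all explanations.*

The proof is in Appendix C. The perturbations may be chosen with full knowledge of $W^\natural$ and $F^\natural$.

For $\mathcal R_r$, this sufficient condition coincides with the necessary condition in Fact 2.2. Recall the Radon–Hurwitz number: if $n$ is $2^{4a+b}$ times an odd number and $0\le b\le3$, then $\rho(n)=8a+2^b$.

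**Theorem 3.4 (The Smallest Crowd).** *Let $r\ge1$. A crowd with positive confusion matrices tolerates $\mathcal R_r$ if and only if*
$$\operatorname{rank}[A_1^\natural h,\dots,A_M^\natural h]>4r\qquad\text{for every nonzero }h\in H.\tag{2}$$
*Moreover:*

*(a) If $M\le4r$ or $K\le4r+1$, no crowd satisfies (2).*

*(b) A positive crowd of size $4r+1$ satisfying (2) exists if and only if $\rho(K-1)>4r$.*

*(c) If $M>4r$ and $(M-4r)(K-1-4r)\ge K-1$, almost every crowd satisfies (2).*

*Hence, for $K>8r$, the least size of a positive crowd that tolerates $\mathcal R_r$ is*
$$M^\star=\begin{cases}4r+1,&\rho(K-1)>4r,\\ 4r+2,&\text{otherwise.}\end{cases}$$

The proof is in Appendix D. For $r=1$ and $K\ge9$, five annotators can suffice exactly when $K\equiv1\pmod 8$, and almost any six suffice for every such $K$.

Condition (2) gives a precise meaning to the diversity advocated in [4]. Copies of one annotator always fail it, however accurate that annotator is.

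We next allow an inexact fit. A *model* is a triple $(W,f,e)$ with $W\in\mathcal W$ and measurable functions $f(x)\in\Delta$ and $e(x)\in\mathcal P$, such that $g=Wf+e$ has all its blocks in $\Delta$. Let $(W^\natural,f^\natural,e^\natural)$ be a model, and define
$$\mathsf V(f)=\det\mathbb E[f(x)f(x)^\top],\qquad \mathsf{err}(f)=\min_\Pi\big(\mathbb E\|f(x)-\Pi f^\natural(x)\|_2^2\big)^{1/2},$$
where $\Pi$ ranges over permutation matrices.

**Assumption 3.5 (Ambiguous Items and Anchors).** The law of $f^\natural(x)$ has a nonzero absolutely continuous part, and it gives positive mass to each vertex of $\Delta$.

**Theorem 3.6 (Stability).** *Under Assumption 3.5 and either (D4) or (D6), there are $c_1,c_2>0$ and $\theta\in(0,1]$ with the following property. For every $\delta>0$ and every model with $\mathbb E\|\widehat g(x)-g^\natural(x)\|^2\le\delta^2$,*
$$\mathsf{err}(\widehat f)\le c_1\delta^\theta+c_2\big(\mathsf V(f^\natural)-\mathsf V(\widehat f)\big).\tag{3}$$
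*Under (D6), one can take $\theta=1$, with $c_1,c_2$ depending only on $\kappa(\mathcal P_6)$ and the law of $f^\natural(x)$.*

The proof is in Appendices E and F. Letting $\delta\to0$ shows that an exact fit of maximal volume recovers $f^\natural$ up to permutation. Under (D6), this holds for every perturbation family, with no algebraic structure.

**Implementation.** Suppose that each of $N$ i.i.d. items receives one label, from an annotator chosen uniformly and independently. Let $\Theta$ be a class of models that contains the truth. For $\mathcal R_r$, the function $e(x)$ can be the product of two network outputs of sizes $K\times r$ and $r\times M$. We use the volume-regularized coupled cross-entropy loss of [3, 4], with a determinant in place of its logarithm:
$$\underset{(W,f,e)\in\Theta}{\text{minimize}}\quad-\frac1N\sum_{n}\log\big[g^{(m_n)}(x_n)\big]_{y_n}-\sqrt\epsilon\,\det\Big(\frac1NFF^\top\Big).\tag{4}$$

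**Corollary 3.7 (One Label per Item).** *Assume the conditions of Theorem 3.6. Suppose that the empirical cross-entropy and the determinant in (4) are within $\epsilon\in(0,1]$ of their population values, uniformly over $\Theta$. Then every minimizer satisfies $\mathsf{err}(\widehat f)^2=\mathcal O(\epsilon^{\theta/(2-\theta)})$. Under (D6), this is $\mathcal O(\epsilon)$.*

The proof is in Appendix F. Standard bounds give $\epsilon=\widetilde{\mathcal O}(N^{-1/2})$ with high probability when the label probabilities are bounded below and the classes of $f$ and $g$ have Rademacher complexity of that order.

Problem (4) is nonconvex. Under (D6) there is also a convex route, because collinearity of three posteriors can be tested directly on the data. Call a subset of $\Delta$ *$(\alpha,\delta)$-spread*, where $0<\alpha,\delta\le1$, if it contains at least $\alpha\delta^{-d}$ points at pairwise $\ell_1$ distance at least $\delta$. A law with an absolutely continuous part has support of positive volume. Large samples from it are therefore $(\alpha,\delta)$-spread, with $\alpha$ independent of $\delta$.

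**Theorem 3.8 (Recovery by Linear Programming).** *Assume (D6). Suppose that the columns of $F^\natural$ are $(\alpha,\delta)$-spread, and that we are given $\widetilde g_n$ with $\|\widetilde g_n-g_n\|\le\delta$ for all $n$. Using $\mathcal O(N^3/\delta)$ evaluations of the distance to $\mathcal P_3$ and $KN$ linear programs of size $\mathcal O(N^3/\delta)$, one can compute $\widehat f_n\in[-6,6]^K$ such that*
$$\max_n\|f_n^\natural-Q\widehat f_n\|_1\le c\,\delta$$
*for some $Q$ with $\|Q\|_2\le c$. The constant $c$ depends only on $K$, $\alpha$ and $\kappa(\mathcal P_6)$.*

The proof is in Appendix G. For $\mathcal R_r$, each distance costs one singular value decomposition. If anchors are present and $\delta$ is small, then $Q^{-1}$ is bounded as well, and a robust separable NMF algorithm [6] removes $Q$.

## 4 Related Works

The closest work is [4], from which we take the model (1) and the crowd-induced subspace. That work allows unstructured outliers and one-hot posteriors, but needs a nominal majority. Other identifiability results for instance-dependent noise use the joint law of repeated labels on one item. They require three informative, conditionally independent labels [7], or $2K-1$ i.i.d. labels [8]. The recent work [9] also relies on conditional independence. Shared and low-dimensional structure in confusions has been used for modeling in [10, 11]. We know of no earlier necessary and sufficient condition for such structure in the worst case.

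Robust matrix decomposition aims to recover the product $W^\natural F^\natural$. It therefore restricts the errors along rows as well as columns [12], or takes their values to be generic [13]. Liu et al. [14] observed that corruption concentrated on one coordinate prevents recovery when the subspace is unknown. Fact 2.2(a) is an obstruction of the same kind, and our results show that the factor $F^\natural$ survives it.

The three-item argument behind (D6) is related to linearity testing [15] and to proximity gaps for codes [16]. For rank-metric codes over finite fields, proximity gaps are known up to a third of the minimum distance for all linear codes, and up to a half for Gabidulin codes [17]. These fractions correspond to our constants six and four. Lemma 3.2 gives linearity of decoding up to half the distance for arbitrary real codes, but it says nothing about finite fields.

Lemma E.2 is a version of Hyers–Ulam stability [18] for sets of positive measure. The greedy selection in Appendix G follows empirical interpolation [19]. Nonsingular bilinear maps have previously been used to determine measurement numbers in phase retrieval [20].

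## 5 Examples

**Five Perturbations Are Not Enough.** Let $K=2$ and $M=6$, and record only the first coordinate of each block. For $s\in[0,1]$, put $\varphi(s)=(s+s^2)/2$ and $\gamma(s)=(1,s,\varphi(s))$. Let $\mathcal P\subset\mathbb R^3\times\mathbb R^3$ consist of the multiples of the vectors $(\gamma(s),0)$ and $(0,\gamma(s))$. Then
$$\tfrac12\mathbf 1+\tfrac14(0,s,0,0,s,0)-\tfrac14(\gamma(s),0)=\tfrac12\mathbf 1-\tfrac14(1,0,\varphi(s),1,0,\varphi(s))+\tfrac14(0,\gamma(s)).$$
The left side is a model with posterior $(s,1-s)$, which we take as the truth. The right side is a model with posterior $(\varphi(s),1-\varphi(s))$.

For uniform $s$, the two volumes are $\operatorname{Var}s=60/720$ and $\operatorname{Var}\varphi(s)=61/720$. Adding small atoms at $0$ and $1$ preserves their order and ensures Assumption 3.5. The wrong model thus fits exactly and has the larger volume, so (3) fails.

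Nevertheless, $\kappa(\mathcal P_5)>0$. In any element of $\mathcal P_5$, one of the two halves has the form $(p_0,p_1,p_2)=\lambda_1\gamma(s_1)+\lambda_2\gamma(s_2)$. Since $\varphi'\ge1/2$,
$$|p_1-s_1p_0|=|\lambda_2(s_2-s_1)|\le2|p_2-\varphi(s_1)p_0|.$$
Hence $|p_1|\le3|p_0|+2|p_2|$. This condition is closed, and both halves of $W^\natural h=\pm\frac18(0,1,0,0,1,0)$ violate it. So six cannot be replaced by five in (D6), and the Zariski closure cannot be dropped from (D4).

**Varied Posteriors Are Needed.** Suppose that the posteriors take only the values $p_1,\dots,p_K$ (the vertices) and $p_0=\mathbf 1/K$. Then every positive crowd with $M\le2r(K+1)$ can be confused by $\mathcal R_r$.

To see this, put $\widehat p_0=p_0+\tau h$ with $0\ne h\in H$, and $\widehat p_k=p_k$ for $k\ge1$. Let $R_j$ be the linear map sending $\widehat p_i$ to $p_i$ for all $i\ne j$. It preserves coordinate sums and tends to $I$ as $\tau\to0$. Divide the annotators into groups $0,\dots,K$ of size at most $2r$, and set $\widehat A_m=A_m^\natural R_j$ in group $j$. Then $W^\natural p_i-\widehat W\widehat p_i$ is supported on group $i$, so it is a difference of two elements of $\mathcal R_r$ of size $\mathcal O(\tau)$. This gives two explanations with the same anchors and different posteriors.

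## 6 Conclusion

A diverse crowd can determine the classifier even when no item is nominal and its own confusion matrices cannot be determined. For rank-$r$ perturbations, the exact requirement is (2), and the smallest crowd has $4r+1$ or $4r+2$ members once $K>8r$. For general families, separation from six-fold sums is sufficient and best possible.

**Limitations.** The perturbation family must be specified, and some posteriors must vary continuously. Learning from single labels also requires $e^\natural$ to lie in a learnable class. Our stability constants grow at least exponentially in $K$, as does the sample size in Theorem 3.8, and the exponent $\theta$ under (D4) is not explicit. For $4r+2\le K\le8r$, condition (2) remains exact, but we only bound the least crowd size. We report no experiments.

---

**Supplementary Material**

## A Proof of Fact 2.2

Since $W^\natural$ is positive, all confusion matrices and label distributions below are valid for small $\tau$.

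For (a), take $0\ne z\in\mathcal P$ and use the identity $W^\natural F^\natural+\tau z\mathbf 1^\top=(W^\natural+\tau z\mathbf 1^\top)F^\natural$.

For (b), write $W^\natural h=z_1+z_2+z_3+z_4$ with $z_i\in\mathcal P$, and put $\widehat W=W^\natural+\tau(z_1+z_2)\mathbf 1^\top$. Every $f\in\Delta$ satisfies
$$W^\natural f+\tau z_1=\widehat Wf-\tau z_2,\qquad W^\natural f-\tau z_3=\widehat W(f-\tau h)+\tau z_4 .$$
Use the first identity outside $T$ and the second on $T$.

Finally, take $N>K$ and $T=\{N\}$. For almost every $F^\natural$, the last column is positive and the first $K$ columns are independent. The first $K$ columns force $Q=I$, which fails on the last column. ∎

## B Proof of Lemma 3.2

The set $\Gamma=\Gamma(W)$ is a closed algebraic cone, invariant under conjugation. If $h$ is real and $W^\natural h\in\mathcal D+\mathcal D$, then block sums give $h\in H$, and (D4) gives $h=0$.

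**Step 1: over a real $b$ there is at most one point, and it is real.** Let $(a,b)\in\Gamma$ with $b$ real. Then $(\bar a,b)\in\Gamma$, so
$$W^\natural\operatorname{Im}a=\tfrac1{2i}(W^\natural a-Wb)-\tfrac1{2i}(W^\natural\bar a-Wb)\in\mathcal D+\mathcal D .$$
Hence $a$ is real. If $(a',b)\in\Gamma$ as well, then $a-a'$ is real and $W^\natural(a-a')\in\mathcal D+\mathcal D$. Hence $a=a'$.

**Step 2: a growth bound.** By Step 1, the only point of $\Gamma$ with $b=0$ is the origin. Compactness of the unit sphere gives a constant $c$ with $\|a\|_2\le c\|b\|_2$ on $\Gamma$. The fibers of $\pi(a,b)=b$ on $\Gamma$ are therefore compact complex affine varieties, so they are finite.

**Step 3: linearity.** Suppose that (i) fails, and let $\Gamma_0$ be an irreducible component of dimension at least $K$. Since the fibers are finite, $\dim\Gamma_0=K$ and $\pi:\Gamma_0\to\mathbb C^K$ is dominant.

Over a nonempty Zariski-open set, the number of points in a fiber equals the degree of the extension of function fields [21, Prop. 7.16]. Every such open set contains a real point. By Step 1, the degree is one, so $\pi$ has a rational inverse $b\mapsto(a(b),b)$.

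The map $a(b)$ is holomorphic outside a hypersurface and satisfies $\|a(b)\|_2\le c\|b\|_2$. Riemann's extension theorem and Liouville's theorem give $a(b)=Qb$. As $\Gamma$ is closed, it contains $(Qb,b)$ for every $b$.

By Step 1, $Q$ is real and $\Gamma$ has no other real points. Taking block sums in $W^\natural Qb-Wb\in\mathcal D$ gives $\mathbf 1^\top Q=\mathbf 1^\top$. ∎

## C Proof of Theorem 3.3

Put $p=MKd$. Let $\Bbbk\subset\mathbb R$ be a countable field containing the entries of $W^\natural$ and the coefficients of real equations for $\mathcal D$. Almost surely, the first $d$ coordinates of the random columns, taken together, are algebraically independent over $\Bbbk$. Fix such an outcome.

Consider two explanations. For $n\in J$,
$$W^\natural f_n^\natural-\widehat W\widehat f_n=\widehat e_n-e_n^\natural\in\mathcal P_2,$$
so $(f_n^\natural,\widehat f_n)\in\Gamma(\widehat W)$. The set $J$ contains $q>p$ of the random columns. The field $\Bbbk'=\Bbbk(\widehat W)$ has transcendence degree at most $p$ over $\Bbbk$.

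Suppose that case (i) of Lemma 3.2 holds. The Zariski closure of the projection of $\Gamma(\widehat W)$ to the first factor is then a proper cone defined over $\Bbbk'$. Some nonzero homogeneous polynomial over $\Bbbk'$ vanishes on this cone, and it remains nonzero on the hyperplane $\mathbf 1^\top a=1$. Each of the $q$ columns therefore has transcendence degree at most $d-1$ over $\Bbbk'$. This gives $qd\le p+q(d-1)$, which contradicts $q>p$.

So case (ii) holds, and $f_n^\natural=Q\widehat f_n$ for every $n\in J$. The $q\ge K$ random columns span $\mathbb R^K$, so $Q$ is invertible.

For the last claim we use the following result of [5], stated as Lemma E.1 in [4]. Suppose that $Y$ has rank $K$ and satisfies the SSC, and that the columns of $Y$ and $RY$ lie in $\Delta$. Then $|\det R|\le1$, with equality only if $R$ is a permutation matrix.

Apply this with $Y=F^\natural(:,J)$ and $R=Q^{-1}$. It remains to show that $|\det Q|\le1$. If $\widehat F(:,J)$ satisfies the SSC, this follows from the same result. If $\widehat F$ has maximal volume, it follows from $\det(\widehat F\widehat F^\top)\ge\det(F^\natural F^{\natural\top})$. ∎

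## D Proof of Theorem 3.4

View vectors with $M$ blocks as $K\times M$ matrices. For $\mathcal P=\mathcal R_r$ we have $\mathcal P_4=\mathcal R_{4r}$, so (2) is necessary by Fact 2.2(b).

Every element of $\mathcal D$ has rank at most $2r$. Hence $\mathcal D+\mathcal D$ lies in the closed set of complex matrices of rank at most $4r$. By compactness of the unit sphere in $H$, (2) implies (D4). Theorem 3.3 then gives sufficiency.

(a) The matrix in (2) has $M$ columns, all in $H$. Its rank is at most $\min(M,d)$.

(b) Let $M=4r+1$. Condition (2) then says that $\sum_mc_mA_m^\natural$ is nonsingular on $H$ for every nonzero $c\in\mathbb R^M$. The largest number of real $d\times d$ matrices whose nontrivial real combinations are all nonsingular is $\rho(d)$ [22]. This proves necessity.

Conversely, let $J_1,\dots,J_M$ be such operators on $H$, extended by $J_m\mathbf 1=0$. For small $\tau>0$, the matrices $A_m^\natural=\mathbf 1\mathbf 1^\top/K+\tau J_m$ are positive, column-stochastic and satisfy (2).

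(c) Let $W$ range over the complex affine space, of dimension $p=MKd$, in which every block has unit column sums. For a fixed nonzero $h$ in the complexification $H_{\mathbb C}$, the affine map $W\mapsto Wh$ is onto $H_{\mathbb C}^M$. Matrices of rank at most $4r$ have codimension $(d-4r)(M-4r)$ in that space. The pairs $([h],W)$ with $\operatorname{rank}(Wh)\le4r$ therefore form a variety of dimension at most
$$(d-1)+p-(d-4r)(M-4r)<p .$$
Its projection to $W$ lies in a proper subvariety, whose real points have measure zero.

Finally, $M=4r+2$ satisfies the inequality in (c) exactly when $d\ge8r$. Together with (a) and (b), this gives $M^\star$. ∎

## E Functions That Are Almost Affine on Collinear Triples

**Lemma E.1.** *Let $S\subseteq[0,1]^d$ be a Borel set of volume at least $\alpha>0$. Every $u\in[0,1]^d$ equals $tv+(1-t)v'$ for some $v,v'\in S$ with $|t|,|1-t|\le2d/\alpha$.*

*Proof.* Write a uniform point of the cube as $u+s(\zeta-u)$, where $\zeta$ is the point at which the ray from $u$ leaves the cube. Given $\zeta$, the variable $s\in[0,1]$ has density $ds^{d-1}\le d$. On some ray, the values of $s$ that give points of $S$ therefore have measure at least $\alpha/d$. Choose two of them with $s'-s\ge\alpha/(2d)$, and let $v,v'$ be the corresponding points. Then $u=(s'v-sv')/(s'-s)$. ∎

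**Lemma E.2.** *Let $S$ be as in Lemma E.1. Suppose that $\psi:S\to\mathbb R$ satisfies*
$$\Big|\sum_{i=1}^3t_i\psi(u_i)\Big|\le\delta\sum_{i=1}^3|t_i|\qquad\text{whenever }u_i\in S,\ \sum_it_i=0,\ \sum_it_iu_i=0.\tag{5}$$
*Then some affine function $\ell$ satisfies $|\psi-\ell|\le c(d,\alpha)\,\delta$ on $S$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Implied constants depend only on $d$ and $\alpha$.

*A quadratic approximation.* Write points as $(y,z)\in[0,1]^{d-1}\times[0,1]$. Let $S^*$ be the union of the slices of $S$ at fixed $z$ that have $(d-1)$-dimensional volume at least $\alpha/2$. Then $S^*$ has volume at least $\alpha/2$.

Take $y,z_0,z_1,z$ independent and uniform. By Jensen's inequality, the points $(y,z_0),(y,z_1),(y,z)$ all lie in $S^*$ with probability at least $\beta=(\alpha/2)^3$. The event $|z_0-z_1|<\beta/4$ has probability at most $\beta/2$. We can therefore fix $z_0,z_1$ with $|z_0-z_1|\ge\beta/4$ such that
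$$S'=\{(y,z):\ (y,z_0),(y,z_1),(y,z)\in S^*\}$$
has volume at least $\beta/2$.

By induction, $\psi$ is within $\mathcal O(\delta)$ of affine functions $\ell_0(y)$ and $\ell_1(y)$ on the slices at $z_0$ and $z_1$. By (5), on $S'$ it is within $\mathcal O(\delta)$ of the polynomial
$$P(y,z)=\frac{z_1-z}{z_1-z_0}\,\ell_0(y)+\frac{z-z_0}{z_1-z_0}\,\ell_1(y).$$

*Removing the quadratic part.* Let $P_2$ be the homogeneous quadratic part of $P$, and let $\omega$ be a unit vector. By Fubini's theorem, some line $u+s\omega$ meets $S'$ in a set whose length is bounded below in terms of $d$ and $\alpha$. Choose three parameters $s_1,s_2,s_3$ in this set whose gaps are also bounded below.

The coefficients $t_i=\prod_{j\ne i}(s_i-s_j)^{-1}$ are $\mathcal O(1)$. They satisfy $\sum t_i=\sum t_is_i=0$ and $\sum t_is_i^2=1$. By (5),
$$P_2(\omega)=\sum_it_iP(u+s_i\omega)=\mathcal O(\delta).$$
So $P_2=\mathcal O(\delta)$ on the cube, and the affine function $\ell=P-P_2$ is within $\mathcal O(\delta)$ of $\psi$ on $S'$.

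*Extension.* By Lemma E.1, each point of $S$ is an affine combination of two points of $S'$ with bounded coefficients. One more use of (5) extends the bound to $S$. ∎

**Lemma E.3.** *Let $(a_x,b_x,\eta_x)\in\mathbb R\times\Delta\times[0,\infty)$ be a family such that, for all $x_1,x_2,x_3$,*
$$\Big|\sum_{i=1}^3t_ia_{x_i}\Big|\le\Big\|\sum_{i=1}^3t_ib_{x_i}\Big\|_1+\sum_{i=1}^3|t_i|\eta_{x_i}\qquad\text{whenever }\sum_it_i=0.\tag{6}$$
*If $\{b_x:\eta_x\le\delta\}$ is $(\alpha,\delta)$-spread, then some $q\in\mathbb R^K$ satisfies*
$$|a_x-q^\top b_x|\le\eta_x+c(K,\alpha)\,\delta\qquad\text{for every }x .$$

*Proof.* Identify the affine hull of $\Delta$ with $\mathbb R^d$. Divide $[0,1]^d$ into cubes of side $1/L$, where $L=\lceil3d/\delta\rceil\le4d/\delta$. In the $\ell_1$ norm of $\mathbb R^K$, each cube has diameter at most $2d/L<\delta$. The separated points therefore occupy distinct cubes, whose union $S$ has volume at least $\alpha(4d)^{-d}$.

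On the cube containing a selected point $b_x$, set $\psi=a_x$. Then (6) implies (5) with $2\delta$ in place of $\delta$. Let $\ell$ be the affine function from Lemma E.2, and write it as $q^\top b$ on the hyperplane $\mathbf 1^\top b=1$.

For any $x$, Lemma E.1 gives $b_x=tv+(1-t)v'$ with $v,v'\in S$ and bounded $t$. By (6),
$$|a_x-t\psi(v)-(1-t)\psi(v')|\le\eta_x+2\delta(|t|+|1-t|).$$
Replacing $\psi$ by $\ell$ costs $\mathcal O(\delta)$ and proves the claim. ∎

## F Proofs of Theorem 3.6 and Corollary 3.7

Both $\mathsf{err}$ and $\mathsf V$ are bounded. By enlarging $c_1$ at the end, we may assume that $\delta$ is small. Put $\eta(x)=\|\widehat g(x)-g^\natural(x)\|$.

The law of $f^\natural(x)$ dominates a measure of some mass $w>0$ whose density is at most some $\Lambda<\infty$. Let $\delta'=\delta\sqrt{2/w}$ and $\mathcal G=\{x:\eta(x)\le\delta'\}$. Markov's inequality gives $\Pr(\mathcal G)\ge1-w/2$. Consequently,
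$$\text{every Borel set containing }f^\natural(\mathcal G)\text{ has volume at least }v=w/(2\Lambda).\tag{7}$$

We first find a matrix $Q$ with
$$\xi:=\big(\mathbb E\|f^\natural(x)-Q\widehat f(x)\|_2^2\big)^{1/2}=\mathcal O(\delta^\theta).\tag{8}$$

**Proof of (8) under (D6).** Put $\kappa=\kappa(\mathcal P_6)\le1$. For any three items, $\sum_it_i(\widehat e(x_i)-e^\natural(x_i))$ lies in $\mathcal P_6$. If $\sum_it_i=0$, the definition of $\kappa$ and the bound $\|\widehat Wh\|\le\|h\|_1$ give
$$\kappa\Big\|\sum_it_if^\natural(x_i)\Big\|_1\le\Big\|\sum_it_i\widehat f(x_i)\Big\|_1+\sum_i|t_i|\eta(x_i).\tag{9}$$

Take a maximal $(3\delta'/\kappa)$-separated subset of $f^\natural(\mathcal G)$. The balls of that radius around its points cover $f^\natural(\mathcal G)$, and each has volume at most $(6\delta'/\kappa)^d$. By (7), the subset has at least $v(\kappa/6)^d\delta'^{-d}$ points. By (9) with $t=(1,-1,0)$, the corresponding values of $\widehat f$ are $\delta'$-separated.

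For each $k$, Lemma E.3 now applies with $a_x=\kappa[f^\natural(x)]_k$ and $b_x=\widehat f(x)$. This proves (8) with $\theta=1$.

**Proof of (8) under (D4).** The function
$$u(W,a)=\min_{b\in\Delta}\operatorname{dist}(W^\natural a-Wb,\mathcal D)$$
is continuous and semialgebraic on $\mathcal W\times\Delta$. The set $\{a\in\Delta:u(\widehat W,a)\le\delta'\}$ contains $f^\natural(\mathcal G)$, so its volume is at least $v$.

By quantifier elimination, the boundary of this set lies in the zero set of a nonzero polynomial whose degree is bounded independently of $\widehat W$ and $\delta'$. Within a fixed ball, the $s$-neighborhood of such a zero set has volume $\mathcal O(s)$, with a constant depending only on the degree and dimension [23]. The set therefore contains a closed ball of a fixed radius $s_0>0$.

Define
$$\Psi(W)=\min_{\mathcal B}\max_{a\in\mathcal B}u(W,a),$$
where $\mathcal B$ ranges over the closed balls of radius $s_0$ contained in $\Delta$. This function is continuous and semialgebraic on the compact set $\mathcal W$. It satisfies $\Psi(W^\natural)=0$ and $\Psi(\widehat W)\le\delta'$. For such a function, the Łojasiewicz inequality [24, Cor. 2.6.7] gives $c>0$ and $\theta\in(0,1]$ with
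$$\operatorname{dist}(W,\Psi^{-1}(0))\le c\,\Psi(W)^\theta .$$
Hence some $W_0$ with $\Psi(W_0)=0$ lies within $\mathcal O(\delta^\theta)$ of $\widehat W$.

The projection of $\Gamma(W_0)$ to the first factor contains the cone over a ball in $\Delta$, which is Zariski dense in $\mathbb C^K$. So case (ii) of Lemma 3.2 holds for $W_0$, with some matrix $Q$. At each $x$,
$$W^\natural(f^\natural-Q\widehat f)=(\widehat e-e^\natural)+(W_0\widehat f-W^\natural Q\widehat f)+(g^\natural-\widehat g)+(\widehat W-W_0)\widehat f .$$
The first two terms on the right lie in $\mathcal D$, and $f^\natural-Q\widehat f\in H$. Therefore
$$\kappa(\mathcal D+\mathcal D)\,\|f^\natural(x)-Q\widehat f(x)\|_1\le\eta(x)+\mathcal O(\delta^\theta),$$
which proves (8).

**From (8) to (3).** Let the $k$th column of $B$ be the conditional mean of $\widehat f(x)$ given that $f^\natural(x)$ is the $k$th vertex. Then $B$ is column-stochastic, and (8) gives $QB=I+\mathcal O(\xi)$. For small $\xi$, it follows that $Q^{-1}=B+\mathcal O(\xi)$, and hence that $\widehat f=Bf^\natural+\mathcal O(\xi)$ in $L^2$. With $\sigma=1-(\det B)^2$, we obtain
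$$\mathsf V(f^\natural)-\mathsf V(\widehat f)=\sigma\,\mathsf V(f^\natural)+\mathcal O(\xi).\tag{10}$$
The anchors ensure that $\mathsf V(f^\natural)>0$.

Every column of $B$ has Euclidean norm at most one. By Hadamard's inequality, $\sigma\ge0$ and every column has squared norm at least $1-\sigma$. Every column therefore has an entry of size at least $1-\sigma$. If two of these entries shared a row, subtracting their columns would give $|\det B|\le4\sigma$, which is impossible for small $\sigma$.

So $B$ is within $\mathcal O(\sigma)$ of a permutation matrix, and this is trivially true when $\sigma$ is not small. Thus $\mathsf{err}(\widehat f)=\mathcal O(\xi+\sigma)$. Substituting (10) and (8) proves (3). ∎

**Proof of Corollary 3.7.** Compare a minimizer of (4) with the true model. Pinsker's inequality and the uniform deviation bounds give
$$\tfrac12\,\mathbb E\|\widehat g-g^\natural\|^2\le4\epsilon+\sqrt\epsilon\,\big(\mathsf V(\widehat f)-\mathsf V(f^\natural)\big).\tag{11}$$
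In particular, $\mathsf V(f^\natural)-\mathsf V(\widehat f)\le4\sqrt\epsilon$.

Put $\delta^2=\epsilon+\mathbb E\|\widehat g-g^\natural\|^2$. Since $\mathsf{err}\ge0$, (3) gives $\mathsf V(\widehat f)-\mathsf V(f^\natural)\le(c_1/c_2)\delta^\theta$. By (11), $\delta^2=\mathcal O(\epsilon+\sqrt\epsilon\,\delta^\theta)$, so $\delta=\mathcal O(\epsilon^{1/(4-2\theta)})$. A second use of (3) completes the proof. ∎

## G Proof of Theorem 3.8

**The polyhedron.** Put $\kappa=\kappa(\mathcal P_6)$ and $L=\lceil1/\delta\rceil$. Let $\Phi$ consist of all $\phi\in\mathbb R^N$ such that
$$|t\phi_i+(1-t)\phi_j-\phi_l|\le\operatorname{dist}\big(t\widetilde g_i+(1-t)\widetilde g_j-\widetilde g_l,\ \mathcal P_3\big)+2\delta\tag{12}$$
for all $i,j,l\in[N]$ and $t\in\{0,1/L,\dots,1\}$. This polyhedron is symmetric and invariant under adding constant vectors.

Let $h=tf_i^\natural+(1-t)f_j^\natural-f_l^\natural$. The combination of the $\widetilde g$'s in (12) is within $2\delta$ of $W^\natural h+z$ for some $z\in\mathcal P_3$. The right side of (12) therefore lies between $\kappa\|h\|_1$ and $\|h\|_1+4\delta$. This has two consequences.

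1. Each row of $\kappa F^\natural$ belongs to $\Phi$.
2. Each $\phi\in\Phi$ is entrywise within $\mathcal O(\delta)$ of $q^\top F^\natural$ for some $q$.

The first is immediate. For the second, $t=1$ gives $|\phi_i-\phi_l|\le6$. Rounding $t$ to the grid then bounds the left side of (12) by $\|h\|_1+12\delta$ for every $t\in[0,1]$. Any three coefficients with sum zero are, up to order and scale, of the form $(t,1-t,-1)$. So (6) holds with $a_n=\phi_n/6$, $b_n=f_n^\natural$ and $\eta_n=\delta$, and Lemma E.3 applies.

**The algorithm.** Set $n_0=1$. For $k=1,\dots,K$, maximize $\phi_n$ over all $n\in[N]$ and all $\phi\in\Phi$ that vanish at $n_0,\dots,n_{k-1}$. Each round takes $N$ linear programs. Call the maximizer $(n_k,\phi^k)$ and the value $\lambda_k$. Then $\|\phi^k\|_\infty=\lambda_k$ and $6\ge\lambda_1\ge\dots\ge\lambda_K\ge0$. Output
$$\widehat f_n=(1,\phi^1_n,\dots,\phi^{K-1}_n)^\top .$$

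**The last value is small.** Suppose that $\lambda_K>0$. The $K\times K$ matrix with entries $\phi^k_{n_j}/\lambda_k$ is triangular, with unit diagonal and entries in $[-1,1]$. By consequence 2, it is entrywise within $\mathcal O(\delta/\lambda_K)$ of a matrix with entries $q_k^\top(f^\natural_{n_j}-f^\natural_{n_0})/\lambda_k$. The latter matrix is singular, because the $K$ differences lie in $H$. Comparing determinants gives $\lambda_K=\mathcal O(\delta)$.

**Reconstruction.** Take $\phi\in\Phi$ and put $\chi^0=\phi-\phi_{n_0}\mathbf 1\in\Phi$. Suppose that $\chi^{k-1}\in2^{k-1}\Phi$ vanishes at $n_0,\dots,n_{k-1}$. Then $|\chi^{k-1}_{n_k}|\le2^{k-1}\lambda_k$. For a suitable $\mu_k$ with $|\mu_k|\le2^{k-1}$, the vector
$$\chi^k=\chi^{k-1}-\mu_k\phi^k\in2^k\Phi$$
therefore vanishes at $n_0,\dots,n_k$.

After $d$ steps, $\|\chi^d\|_\infty\le2^d\lambda_K=\mathcal O(\delta)$. So $\phi$ is within $\mathcal O(\delta)$ of $\phi_{n_0}\mathbf 1+\sum_{k\le d}\mu_k\phi^k$. Applying this to each row of $\kappa F^\natural$ gives the required matrix $Q$, with entries at most $2^d/\kappa$ in absolute value. ∎
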